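# Fixpoints of Nearest-Neighbors Medians in the Multivariate Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** The clustering algorithm of Peña, Viladomat and Zamar repeatedly replaces a point by the coordinate-wise median of the proportion α of the distribution nearest to it. Its authors proved, in one dimension, that a mode has a single attracting fixpoint nearby, and left the multivariate case open. We show that in every dimension $p\ge2$ uniqueness can fail for symmetric, strongly log-concave densities, and that it holds near any nondegenerate mode of a positive $C^2$ density once α is small enough. Our main result does not require a small α. It concerns a strongly log-concave population with bounded curvature, weight $q$ and sufficiently large effective dimension $d$. Wherever this population dominates the rest of the density, the local median is a contraction for all α between $qe^{1-cd}$ and $q$, with $c$ an absolute constant. This gives a unique fixpoint and geometric convergence for each sufficiently separated component of a mixture of such populations. The exponent of the lower limit is optimal up to the constant.

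**Keywords:** cluster analysis; local median; nearest neighbors; fixpoint; log-concave density

## 1. INTRODUCTION

When a sample comes from a mixture of an unknown number of populations, one way to recover them is to let each observation travel toward a dense region and to group the observations by destination. Mean shift [1,2] does this with local averages. Its convergence is analyzed in [3], and its agreement with the gradient lines of the density for small bandwidths is proved in [4,5]. For normal clusters, Pastor et al. [6] show that the fixpoints of a related map approach the centroids as the sample size and the separations grow.

Local medians are a robust alternative to local averages [7–9]. The algorithm ATTRACTORS of Peña, Viladomat and Zamar [10] uses the coordinate-wise median of the nearest proportion α of the data. Their main theorem states that, on the real line, a mode with enough mass on both sides has exactly one fixpoint nearby, and that this fixpoint attracts an interval around the mode. They leave the multivariate extension open, and we know of no later treatment of it. Their proof depends on the order of the real line. The usual ascent argument for mean shift does not apply either, because the neighbors are chosen by Euclidean distance while the coordinate-wise median minimizes an $\ell_1$ loss.

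In this paper we carry out the extension, without modifying the algorithm. We first show that unimodality no longer implies uniqueness when $p\ge2$, so that some further assumption is unavoidable. We then prove existence, uniqueness and convergence in two situations. The first is a nondegenerate mode of a positive $C^2$ density, in any dimension, with α small. The second, our main result, is a strongly log-concave population with bounded curvature and large effective dimension, which locally dominates the rest of the density. Here α can be exponentially small in the effective dimension or nearly as large as the population, and no symmetry is assumed.

The proof of the main result borrows two ideas. One is to describe the motion of a convex set by a Neumann problem and to integrate Bochner's formula, as in Reilly [11] and Kolesnikov and Milman [12]. The other is the calculation by which Brascamp and Lieb [13] derive the log-concavity of marginals. We use them to control all $p$ medians at once, with no loss depending on $p$.

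Section 2 fixes the notation and recalls the univariate theorem. Section 3 states the results, Section 4 discusses what they imply for α, and Section 5 gives examples. Section 6 summarizes the results and their limits. The proofs are collected in the Appendix.

## 2. LOCAL MEDIANS IN SEVERAL DIMENSIONS

Throughout, $p\ge2$ and $X$ has a continuous, positive density $f$ on $\mathbb R^p$. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The letters $c,C,C_1,\dots$ denote positive absolute constants, independent in particular of $p$. The values of $c$ and $C$ may change from line to line.

**DEFINITION 1:** For $0<\alpha<1$, let $B_x=B(x,r(x))$ be the ball with $P(X\in B_x)=\alpha$. The *local median* $g_\alpha(x)$ is the vector whose $j$th entry is the median of $X_j$ given $X\in B_x$.

**DEFINITION 2:** A *fixpoint* is a solution of $g_\alpha(x)=x$.

The population iteration is $x_{k+1}=g_\alpha(x_k)$. Given a sample of size $n$, ATTRACTORS iterates instead $\hat x_{k+1}=\hat g_\alpha(\hat x_k)$, where $\hat g_\alpha(x)$ is the coordinate-wise median of the $[\alpha n]$ observations nearest to $x$. Ties may be broken in any way.

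The univariate result [10, Theorem 4 and Corollary 3] is as follows. Let the mode $x_m$ be the quantile of order $y_m$, and let the density be strictly unimodal between the quantiles of orders $y_m-\delta_1$ and $y_m+\delta_2$. If $\alpha\le\min(\delta_1,\delta_2)$, the interval between the quantiles of orders $y_m-\delta_1+\alpha/2$ and $y_m+\delta_2-\alpha/2$ contains exactly one fixpoint, which attracts the whole interval. For a density that is strictly unimodal on the whole line, the fixpoint is unique for every α [10, Theorem 3].

## 3. THEORETICAL RESULTS

We begin by showing that the last statement is false in every dimension $p\ge2$.

**THEOREM 1:** For every $p\ge2$ and $0<\alpha<1$ there is a smooth even density $f=e^{-V}$, with $\nabla^2V\ge I$, such that $g_\alpha$ has at least three fixpoints and its Jacobian at the mode has a real eigenvalue larger than one. There are absolute constants $C$ and κ such that, when $\alpha\le e^{-Cp}$, the density can also be chosen with $\nabla^2V\le\kappa I$.

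The density in Theorem 1 depends on α. For a fixed smooth density, uniqueness is restored as α decreases. The *basin* of a mode is the set of points whose gradient ascent line converges to it.

**THEOREM 2:** Let $f$ be $C^2$ and let $x_m$ be a mode with negative definite Hessian. Let $K$ be a compact neighborhood of $x_m$ contained in its basin. For all sufficiently small α, $g_\alpha$ has exactly one fixpoint $x^*$ in $K$, and $x_k\to x^*$ for every $x_0\in K$. Moreover, $|x^*-x_m|=o(\alpha^{1/p})$ as $\alpha\to0$.

Theorem 2 needs neighborhoods on which $f$ is nearly constant. In high dimension such neighborhoods have very little mass, whereas the algorithm is used with values such as $\alpha=0.05$. The next definition allows us to treat fixed values of α.

**DEFINITION 3:** A density $e^{-V}$ is *$(\sigma,d)$-regular* if $V$ is $C^2$ and there is a positive definite matrix Σ such that

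$$\sigma^{-2}I\le\nabla^2V(y)\le\Sigma^{-1}\quad\text{for all }y,\qquad \operatorname{tr}(\Sigma^2)\ge\sigma^4d. \tag{1}$$

We call $d$ the *effective dimension*. It never exceeds $p$. If the Hessian lies between $\sigma^{-2}I$ and $\kappa\sigma^{-2}I$, one can take $d=p/\kappa^2$.

**THEOREM 3:** There are absolute constants $c$ and $C$, with $C\sqrt c\le1/4$, such that the following holds. If $f$ is $(\sigma,d)$-regular and $\log(e/\alpha)\le cd$, then

$$|g_\alpha(x)-g_\alpha(x')|\le C\sqrt{\frac{\log(e/\alpha)}{d}}\;|x-x'|\qquad\text{for all }x,x'\in\mathbb R^p .$$

Hence $g_\alpha$ has a unique fixpoint $x^*$, and $\{x_k\}$ converges to it geometrically from every starting value.

**COROLLARY 1:** In Theorem 3, $x^*$ lies within $2\sigma\sqrt p$ of the mean and within $3\sigma\sqrt p$ of the mode. If $f$ is symmetric about its mode, then $x^*$ is the mode.

We now allow other populations to be present. The rest of the density can have any shape, provided it is small on the neighborhoods in use.

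**DEFINITION 4:** Let $f_1$ be $(\sigma,d)$-regular, $0<\alpha<q\le1$ and $\gamma\ge0$. The population $qf_1$ *γ-dominates* $f$ on a set $D$ if, for every $x\in D$, the remainder $f_0=f-qf_1$ is nonnegative on $B_x$ and

$$\int_{B_x}f_0+\sigma\int_{\partial B_x}f_0\le\frac{\gamma\alpha}{\sqrt p}. \tag{2}$$

We write $g^\circ$ for the local median of $f_1$ alone, with proportion $\alpha/q$, and $x^\circ$ for its fixpoint given by Theorem 3. The following theorem is our main result.

**THEOREM 4:** There are absolute constants $c$ and $C$ such that the following holds. Suppose that $\log(eq/\alpha)\le cd$, and that $qf_1$ γ-dominates $f$ on a closed convex set $D$, with $\gamma\le1/100$. Then $g_\alpha$ is Lipschitz on $D$ with constant

$$\rho=C\sqrt{\frac{\log(eq/\alpha)}{d}}+20\gamma\le\frac12 .$$

Suppose in addition that $B(x^\circ,\rho R+\sigma)\subset D\subset B(x^\circ,R)$ for some $R$. Then $g_\alpha$ has exactly one fixpoint $x^*$ in $D$. It satisfies $|x^*-x^\circ|\le20\gamma\sigma$, and

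$$|x_k-x^*|\le\rho^k|x_0-x^*|\qquad\text{for all }x_0\in D,\ k\ge0 .$$

The two inclusions hold, for instance, when $D=B(x^\circ,R)$ with $R\ge2\sigma$. For a mixture, domination and the inclusions follow from a separation condition. Let $s_i(x)=(\int|y-x|^2f_i(y)\,dy)^{1/2}$ be the root mean square distance from $x$ to the $i$th population.

**COROLLARY 2:** Let $f=\sum_iq_if_i$ be a finite mixture of $(\sigma,d)$-regular densities, with $\alpha<q_1$ and $\log(eq_1/\alpha)\le cd$. For suitable absolute constants $C_1,C_2$, put

$$t=C_1\sigma\sqrt{\log\frac{p}{\min(\alpha,\,q_1-\alpha)}},$$

and assume that $s_i(x^\circ)-s_1(x^\circ)\ge C_2\,t\sqrt{p/d}$ for all $i\ge2$. Then all the hypotheses of Theorem 4 hold, with $q=q_1$, $\gamma=1/(100p)$ and

$$D=\{x\in B(x^\circ,10\sigma\sqrt p):\ s_i(x)\ge s_1(x)+t\ \text{ for all }i\ge2\}.$$

A contraction is stable under perturbation, so Theorem 4 also gives information on the sample algorithm.

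**COROLLARY 3:** Assume all the hypotheses of Theorem 4, and take $n\ge Cp^2/\alpha^2$ independent observations from $f$. With probability at least $1-e^{-p}$, simultaneously for all $\hat x_0\in D$ and $k\ge0$,

$$|\hat x_k-x^*|\le\rho^k|\hat x_0-x^*|+\frac{C\sigma p}{\alpha\sqrt n}.$$

In particular, on this event every sample fixpoint in $D$ is within $C\sigma p/(\alpha\sqrt n)$ of $x^*$.

## 4. THE RANGE OF α

For a population of weight $q=\delta_1+\delta_2$, the univariate theorem allows at most $\alpha=q/2$, and less if the population is skewed. The authors of [10] therefore suggest $q/2$ or $q/3$, while observing that these values are conservative. For regular populations of large effective dimension, skewness places no such restriction on α. Corollary 2 covers

$$q\,e^{1-cd}\le\alpha<q,$$

and the separation it requires depends only logarithmically on α and $q-\alpha$.

The lower limit cannot be removed. The densities in the second part of Theorem 1 are $(1,p/\kappa^2)$-regular. Thus Theorems 3 and 4 become false if $c$ is replaced by a sufficiently large absolute constant. The first part of Theorem 1 shows that the upper bound on the Hessian in (1) cannot simply be dropped, whatever the values of α and $p$.

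## 5. EXAMPLES

A normal density with covariance Σ and largest eigenvalue $\sigma^2$ is regular with $d=\operatorname{tr}(\Sigma^2)/\sigma^4$. Small eigenvalues do no harm. If the eigenvalues are evenly spread over $(0,\sigma^2]$, much as in the simulations of [10], then $d$ is about $p/3$, although the condition number grows with $p$.

For an example that need not be symmetric or have independent coordinates, let $V(y)=|y|^2/2+\sum_i\log(1+e^{a_i\cdot y})$ up to a constant, where $\sum_ia_ia_i^{\mathrm T}\le4I$. Then $I\le\nabla^2V\le2I$, so we can take $d=p/4$.

Finally, consider a mixture of $K$ populations $N(b_i,I)$, with $\alpha\le\min_iq_i/2$ and $\log(e/\alpha)\le cp$. Here $d=p$, $s_i(x)^2=p+|x-b_i|^2$ and $t\le C\sqrt p$. For the first population $x^\circ=b_1$, and likewise for the others. Corollary 2 therefore applies to every population as soon as

$$\Delta=\min_{i\ne l}|b_i-b_l|\ge C\,\big(p\log(p/\alpha)\big)^{1/4}.$$

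It gives disjoint regions $D_1,\dots,D_K$. Each $D_i$ is attracted by a single fixpoint, which lies within $1/p$ of $b_i$.

These regions contain most of the mass. Let $Y=b_1+Z$, with $Z$ standard normal. Outside an event of probability $e^{-p/2}+Ke^{-\Delta^2/32}$ we have $|Z|\le2\sqrt p$ and, for all $i\ge2$,

$$s_i(Y)^2-s_1(Y)^2=|b_i-b_1|^2-2Z\cdot(b_i-b_1)\ge\Delta^2/2\ge2t\sqrt{5p}+t^2 .$$

Since $s_1(Y)\le\sqrt{5p}$, this gives $Y\in D_1$. For fixed α, the required separation is thus far below the radius $\sqrt p$ of the clusters. The order $p^{1/4}$ also appears in the analysis of EM in [14]. Spectral methods that are given $K$ can work with less [15].

## 6. CONCLUSIONS

The fixpoint theorem of [10] extends to several dimensions, but not under unimodality alone.

1. It holds at every nondegenerate mode of a positive $C^2$ density, in every dimension, for small α.
2. It holds, with geometric convergence, for a locally dominant regular population whenever $qe^{1-cd}\le\alpha<q$. The exponent of the lower limit has the right order.

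Two limitations remain.

1. We have not evaluated the absolute constants, and Theorems 3 and 4 say nothing unless $d$ exceeds one of them. These theorems do not contain the univariate result, and we do not claim that they cover the dimensions simulated in [10].
2. Heavy-tailed populations are covered only by Theorem 2.

## APPENDIX

### PRELIMINARIES

We use two classical inequalities.

* **(BL)** [13]. Under a density proportional to $e^{-W}$ on $\mathbb R^k$, with $W\in C^2$ and $\nabla^2W>0$, every square integrable $C^1$ function $G$ satisfies $\operatorname{Var}G\le E[\nabla G^{\mathrm T}(\nabla^2W)^{-1}\nabla G]$.
* **(GC)** Gaussian concentration [16]. Under a density proportional to $e^{-W}$ on a convex set, with $\nabla^2W\ge I$, every 1-Lipschitz function $G$ satisfies $Ee^{s(G-EG)}\le e^{s^2/2}$ for all real $s$. Hence $\operatorname{Var}G\le1$, and each tail of $G-EG$ beyond $s>0$ has probability at most $e^{-s^2/2}$.

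Since $p\ge2$, a hyperplane meets a sphere in a set of surface measure zero. Therefore $\int_{B(x,r)}f$ and $\int_{B(x,r)}\operatorname{sign}(y_j-t)f$ are $C^1$ in $(x,r,t)$ for $|t-x_j|<r$. By the implicit function theorem, $r(x)$ and $g_\alpha$ are $C^1$.

Let a dot denote the derivative in a unit direction $z$. Write $B=B_x$ and $m=g_\alpha(x)$, and let ν be the outer unit normal. Differentiating the defining equations gives

$$\int_{\partial B}(z\cdot\nu+\dot r)f=0, \tag{A.1}$$

$$2\dot m_j\int_{B\cap\{y_j=m_j\}}f=\int_{\partial B}\operatorname{sign}(y_j-m_j)\,(z\cdot\nu+\dot r)f. \tag{A.2}$$

In particular $|\dot r|\le1$. The problem is equivariant under changes of scale, so we take $\sigma=1$ for regular densities.

### PROOF OF THEOREM 1

Let $a=(\sqrt3/2,1/2)^{\mathrm T}$ and $a'=(13,7)^{\mathrm T}/\sqrt{218}$. For $0<\theta<1$ and $\tau>0$, define

$$w(v)=\frac\theta2|v|^2+\frac12(a'\cdot v)^2+\sqrt{(a\cdot v)^2+\theta^2}-\theta,\qquad v\in\mathbb R^2,$$

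$$V(y)=\tau^2w(y_1/\tau,\,y_2/\tau)+\frac\theta2\sum_{j\ge3}y_j^2+\text{const}.$$

The Hessian of $V$ lies between $\theta I$ and $(\theta+1+1/\theta)I$. We will fix θ as an absolute constant, and a change of scale then gives the stated bounds. Let $\alpha=\alpha(\tau)$ be the mass of $B=B(0,\tau\sqrt p)$.

By symmetry, $g_\alpha$ is odd and maps the plane Π of the first two coordinates into itself, and $\dot r=0$ at the origin. The divergence theorem on two half balls gives

$$\int_{\partial B}\operatorname{sign}(y_j)\nu_kf=2\delta_{jk}\int_{B\cap\{y_j=0\}}f-\int_B\operatorname{sign}(y_j)\,\partial_kV\,f .$$

By (A.2), the rows of $I-Dg_\alpha(0)$ on Π are therefore positive multiples of the rows of

$$M=E[\operatorname{sign}(Z)\,\nabla w(Z)^{\mathrm T}].$$

Here $Z$ has the law of $(X_1,X_2)/\tau$ given $X\in B$, and the sign acts entrywise. We show that $\det M<0$.

Consider the probability density

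$$k_p(v)=\frac1{2\pi}\Big(1-\frac{|v|^2}p\Big)^{(p-2)/2}1_{\{|v|^2<p\}}\le\frac1{2\pi}e^{1-|v|^2/2}.$$

Integrating out $y_3,\dots,y_p$ shows that the density of $Z$ is proportional to

$$k_p(v)\,e^{-\tau^2w(v)}\,E\exp\big(-\theta\tau^2(p-|v|^2)|U|^2/2\big),$$

where $U$ is uniform on the unit ball of $\mathbb R^{p-2}$, and $U=0$ if $p=2$. The last factor, divided by its value at $v=0$, lies between $1$ and $e^{\theta\tau^2|v|^2/2}$. Let $M_p$ be the expectation that defines $M$, taken under $k_p$. The Gaussian bound on $k_p$ shows that, for fixed θ, $M-M_p\to0$ as $\tau\to0$, uniformly in $p$.

Under $k_p$, rotation invariance gives $E[\operatorname{sign}(Z)Z^{\mathrm T}]=\lambda_pI$, where $\lambda_p=E|Z_1|\in[c,C]$ by the same Gaussian bound. Since $a$ makes angles $\pi/6$ and $\pi/3$ with the axes, it also gives $E[\operatorname{sign}(Z)\operatorname{sign}(a\cdot Z)]=b$, where $b=(2/3,1/3)^{\mathrm T}$. Thus $M_p-(\lambda_pa'a'^{\mathrm T}+ba^{\mathrm T})\to0$ as $\theta\to0$, uniformly in $p$. Moreover,

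$$\det(\lambda_pa'a'^{\mathrm T}+ba^{\mathrm T})=\lambda_p\det(a',b)\det(a',a)=-\lambda_p\,\frac{13-7\sqrt3}{1308}\le-c .$$

We can therefore fix absolute constants θ and $\tau_0$ such that $\det M<0$ for all $p\ge2$ and $\tau\le\tau_0$.

It follows that $Dg_\alpha(0)$ has a real eigenvalue larger than one, and that the origin is a zero of $x-g_\alpha(x)$ on Π with index $-1$. The map $g_\alpha$ is bounded, because its $j$th entry lies between the quantiles of $X_j$ of orders $\alpha/2$ and $1-\alpha/2$. Hence $x-g_\alpha(x)$ has degree $+1$ on a large disk in Π. There must be another zero $x^*$, and $-x^*$ is a third.

It remains to reach the stated values of α. The function $\alpha(\tau)$ is continuous, and it tends to zero with τ because $f\le C^p$. For $\tau=\tau_0$, the ball contains the cube $[-\tau_0,\tau_0]^p$, on which $f\ge e^{-Cp}$. So $\alpha(\tau_0)\ge e^{-Cp}$, and every $\alpha\le\alpha(\tau_0)$ is attained.

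For larger α, take $\tau=\tau_0$ and add $A\chi(|y|^2)$ to $V$, where χ is smooth, convex, nondecreasing, and vanishes exactly on $(-\infty,\tau_0^2p]$. As $A$ grows from $0$ to ∞, the mass of $B$ increases continuously to one. The symmetries, the lower bound on the Hessian and the conditional law on $B$ are unchanged, so the same argument applies. ■

### PROOF OF THEOREM 2

Put $V=-\log f$ and $h=\alpha^{2/p}$. All the estimates below are for $\alpha\to0$ and are uniform for $x$ in compact sets. We have $r(x)^2=h\,(a_pf(x)^{-2/p}+o(1))$, where $a_p>0$ depends only on $p$.

Write $g_\alpha(x)=x+r\,t(x,r)$ with $r=r(x)$, where $t_j$ is the zero of

$$\Phi_j(t,x,r)=\int_{|v|\le1}\operatorname{sign}(v_j-t)\,e^{V(x)-V(x+rv)}\,dv .$$

The exponential is $1+O(r)$, so $t_j=O(r)$. Let ω be the volume of the unit ball of $\mathbb R^{p-1}$, so that $\int_{|v|\le1}|v_j|\,dv=2\omega/(p+1)$. For $t=O(r)$, Taylor's formula gives

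$$\partial_t\Phi_j=-2\omega+o(1),\qquad \partial_r\Phi_j=O(1),$$

$$\Phi_j(0,x,r)=-\frac{2\omega r}{p+1}\partial_jV(x)+o(r),\qquad \nabla_x\Phi_j=-\frac{2\omega r}{p+1}\nabla\partial_jV(x)+o(r).$$

Equation (A.1) gives $\nabla r=O(r|\nabla V(x)|+r^2)$. Since $Dg_\alpha=I+rD_xt+(t+r\partial_rt)\nabla r^{\mathrm T}$, we obtain

$$g_\alpha(x)=x-\frac{r^2}{p+1}\big(\nabla V(x)+o(1)\big), \tag{A.3}$$

$$Dg_\alpha(x)=I-\frac{r^2}{p+1}\big(\nabla^2V(x)+O(|\nabla V(x)|)+o(1)\big).$$

Hence there are a closed ball $U\subset K$ centered at $x_m$ and a number $\lambda>0$, both independent of α, such that $\|Dg_\alpha\|\le1-\lambda h$ on $U$ for small α.

At $x=x_m$, the exponential in $\Phi_j$ is an even function of $v$ up to an error $o(r^2)$. Thus $|g_\alpha(x_m)-x_m|=o(h^{3/2})$. For small α, then, $g_\alpha$ is a contraction of $U$ into itself, and its fixpoint satisfies $|x^*-x_m|\le o(h^{3/2})/(\lambda h)=o(\alpha^{1/p})$.

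The last step is the usual Euler approximation, as in [4,5]. By (A.3), $g_\alpha(x)=x+h(F(x)+o(1))$, where $F$ is a $C^1$ field that is at each point a positive multiple of $\nabla f$. By compactness, there is $T<\infty$ such that every flow line of $F$ starting in $K$ visits, before time $T$, the ball concentric with $U$ of half its radius. By the discrete Gronwall inequality, $x_k$ differs by $o(1)$ from the position of this flow line at time $kh$, uniformly in $x_0\in K$ and $kh\le T$. For small α, every sequence starting in $K$ therefore enters $U$ and converges to $x^*$. In particular, $K$ contains no other fixpoint. ■

### PROOF OF THEOREM 3

We need three lemmas. In all of them, $f_1=e^{-V}$ is $(1,d)$-regular. Increasing $d$ if necessary, we assume $d=\operatorname{tr}\Sigma^2$. Note that $\Sigma\le I$.

Let $B=B(x,r)$ have mass β under $f_1$, and let μ be the conditional law on $B$. The symbols $E$ and $\|\cdot\|_k$ refer to μ. Put

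$$L=\log(e/\beta),\qquad \varepsilon=\sqrt{L/d},\qquad u=y-x .$$

We call $t$ *central* for the $j$th coordinate if $1/4<\mu(y_j\le t)<3/4$.

**LEMMA 1:** If $t$ is central, the density of $y_j$ under μ is at least $1/5$ at $t$, and every $G\in C^1(B)$ satisfies

$$\big(E[G\mid y_j=t]-EG\big)^2\le3\,E|\nabla G|^2 .$$

*Proof:* Take $j=1$, and extend $G$ to a $C^1$ function with compact support. It suffices to prove both claims for the density $e^{-W}$ on $\mathbb R^p$, where $W=V+A(|u|^2-r^2)_+^3+\text{const}$, because all the quantities involved converge to those of μ as $A\to\infty$. We have $\nabla^2W\ge I$.

Let $h=e^{-U}$ and $F$ be the density and the distribution function of $y_1$. A subscript $s$ denotes conditioning on $y_1=s$, and $\bar G(s)=E_sG$. Differentiation under the integral gives

$$\bar G'=E_s\partial_1G-\operatorname{Cov}_s(G,\partial_1W),\qquad U''=E_s\partial_{11}W-\operatorname{Var}_s(\partial_1W).$$

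For any real $a$, applying (BL) on the hyperplane $y_1=s$ and completing the square yields

$$\begin{aligned}U''+2a\bar G'&\ge E_s[\partial_{11}W+2a\,\partial_1G]-\operatorname{Var}_s(\partial_1W+aG)\\&\ge E_s\min_{\xi:\,\xi_1=1}\big(\xi^{\mathrm T}\nabla^2W\xi+2a\,\xi\cdot\nabla G\big)\ \ge\ -a^2E_s|\nabla G|^2 .\end{aligned}$$

As $a$ is arbitrary, $\bar G'(s)^2\le U''(s)\,E_s|\nabla G|^2$. With $a=0$, the minimum above is at least one, so $U''\ge1$.

Let $v=F(t)$. Integration by parts gives

$$\int_{-\infty}^tFU''=h(t)+vU'(t),\qquad\int_t^\infty(1-F)U''=h(t)-(1-v)U'(t). \tag{A.4}$$

The terms at infinity vanish because, by the convexity of $U$, $F|U'|\le h$ in the left tail and $(1-F)|U'|\le h$ in the right tail. Both integrals in (A.4) are nonnegative, so $|U'(t)|\le4h(t)$. Together with $U''\ge1$, this gives $1=\int h\le\sqrt{2\pi}\,h(t)\,e^{8h(t)^2}$, which forces $h(t)\ge1/5$.

Finally, $\bar G(t)-EG=\int_{-\infty}^t\bar G'F-\int_t^\infty\bar G'(1-F)$. By the Cauchy–Schwarz inequality, its square is at most $E|\nabla G|^2$ times

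$$\int_{-\infty}^t\frac{F^2U''}h+\int_t^\infty\frac{(1-F)^2U''}h .$$

Since $h$ is log-concave, $F/h$ is nondecreasing and $(1-F)/h$ is nonincreasing. Bounding these ratios by their values at $t$ and using (A.4), we find that the sum is at most $1+(2v-1)U'(t)/h(t)\le3$. ■

For a vector field ξ, write $\delta\xi=\operatorname{div}\xi-\xi\cdot\nabla V$, so that $\operatorname{div}(f_1\xi)=f_1\,\delta\xi$. Define

$$N=u^{\mathrm T}\Sigma u,\qquad\eta=\Sigma u/N,\qquad J=\delta\eta .$$

Then $u\cdot\eta=1$ and $|\eta|^2\le1/N$.

**LEMMA 2:** If $L\le cd$, then

$$\|1/N\|_8\le C/d,\qquad\|J\|_4\le C\varepsilon,\qquad\|\eta\cdot\nabla J\|_2\le C/d .$$

The same bounds hold, for any $x$, when $B$ is replaced by $\mathbb R^p$ and $\beta=1$.

*Proof:* Let $E_1$ denote expectation under $f_1$, and let $\lambda_i\le1$ be the eigenvalues of Σ. For $\theta\ge0$, the function $V+\theta N/2$ has Hessian at most $\Sigma^{-1}+\theta\Sigma$. By the Cramér–Rao inequality, the density proportional to $e^{-V-\theta N/2}$ has covariance at least $(\Sigma^{-1}+\theta\Sigma)^{-1}$. The mean of $N$ under this density is therefore at least

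$$\sum_i\frac{\lambda_i^2}{1+\theta\lambda_i^2}\ge\frac d{1+\theta}.$$

That mean equals $-2\,\partial_\theta\log E_1e^{-\theta N/2}$, so $E_1e^{-\theta N/2}\le(1+\theta)^{-d/2}$. Integrating against $\theta^{k-1}d\theta$, with $k=[d/4]$, gives

$$E_1N^{-k}\le\frac1{(d-2)(d-4)\cdots(d-2k)}\le(2/d)^k .$$

For small $c$ we have $k\ge\max(8,L)$. Hence $\|1/N\|_8\le\|1/N\|_k\le2\beta^{-1/k}/d\le2e/d$.

Next, for $i=1,2$, put $T_i=\operatorname{tr}\Sigma^i-\Sigma^iu\cdot\nabla V$. For $|s|\le1/2$ we have

$$\log\det(I+s\Sigma^i)\ge s\operatorname{tr}\Sigma^i-s^2d,\qquad V(y+s\Sigma^iu)\le V(y)+s\,\Sigma^iu\cdot\nabla V(y)+s^2N/2 .$$

The substitution $y\mapsto y+s\Sigma^iu$ in $\int e^{-V}=1$ then gives $E_1\exp(sT_i-s^2(d+N/2))\le1$. Take $s=\pm\varepsilon$. The variable $Z=(\varepsilon|T_i|-\varepsilon^2(d+N/2))_+$ satisfies $\mu(Z>t)\le2e^{L-t}$, so $\|Z\|_8\le CL$. Since $|T_i|/N\le Z/(\varepsilon N)+\varepsilon(d/N+1/2)$, Hölder's inequality gives $\|T_i/N\|_4\le C\varepsilon$.

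Now let $N_i=u^{\mathrm T}\Sigma^iu\le N$ for $i=2,3$. Direct calculation gives $J=T_1/N-2N_2/N^2$, which proves the second bound. It also gives

$$N\,\eta\cdot\nabla J=\frac{T_2-d-(\Sigma u)^{\mathrm T}\nabla^2V\,(\Sigma u)}N-\frac{2T_1N_2+4N_3}{N^2}+\frac{8N_2^2}{N^3}.$$

By (1), the right side has absolute value at most $1+(|T_2|+2|T_1|+d+8)/N$, whose $L^4$ norm is at most $C$. The third bound follows from Hölder's inequality. ■

**LEMMA 3:** Suppose that $L\le cd$. Let $z$ be a unit vector, let $s$ satisfy $\int_{\partial B}(z\cdot\nu+s)f_1=0$, and let $t_j$ be central for the $j$th coordinate, $j=1,\dots,p$. Define

$$a_j=\frac{\int_{\partial B}\operatorname{sign}(y_j-t_j)\,(z\cdot\nu+s)f_1}{2\int_{B\cap\{y_j=t_j\}}f_1}.$$

Then $\sum_ja_j^2\le C\varepsilon^2$.

*Proof:* Mollifying $V$ preserves (1) and changes β, $s$ and the $a_j$ arbitrarily little, so we may assume that $V$ is smooth. Put $\ell=z\cdot u+rs$, and write $\langle G\rangle=(\beta r)^{-1}\int_{\partial B}Gf_1$. In this notation $\langle\ell\rangle=0$, and the divergence theorem reads $E\,\delta\xi=\langle u\cdot\xi\rangle$.

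*Step 1: reduction to an energy.* Consider the Neumann problem

$$\delta\nabla\varphi=0\ \text{ in }B,\qquad u\cdot\nabla\varphi=\ell\ \text{ on }\partial B .$$

Its compatibility condition is $\langle\ell\rangle=0$. By standard elliptic theory it has a solution that is smooth up to the boundary. The field $f_1\nabla\varphi$ is divergence free, with normal component $(z\cdot\nu+s)f_1$ on the sphere. The divergence theorem on $B\cap\{y_j>t_j\}$ and on $B\cap\{y_j<t_j\}$ gives

$$a_j=E[\partial_j\varphi\mid y_j=t_j].$$

Apply Lemma 1 to each $\partial_j\varphi$ and add. With $\|\cdot\|$ the Frobenius norm, we get

$$\sum_ja_j^2\le6A^2,\qquad\text{where }A^2=E\big[|\nabla\varphi|^2+\|\nabla^2\varphi\|^2\big]. \tag{A.5}$$

*Step 2: a boundary formula.* Since $\delta\nabla\varphi=0$, Bochner's formula reads

$$\delta(\nabla^2\varphi\,\nabla\varphi)=\|\nabla^2\varphi\|^2+\nabla\varphi^{\mathrm T}\nabla^2V\,\nabla\varphi .$$

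Hence $A^2\le\langle u^{\mathrm T}\nabla^2\varphi\,\nabla\varphi\rangle$.

The function $\psi=u\cdot\nabla\varphi-\ell$ vanishes on $\partial B$. On the sphere, its gradient $\nabla\varphi+\nabla^2\varphi\,u-z$ thus equals $\zeta u$ for a scalar function ζ. Taking the inner product with $\nabla\varphi$ gives

$$u^{\mathrm T}\nabla^2\varphi\,\nabla\varphi=\zeta\ell+z\cdot\nabla\varphi-|\nabla\varphi|^2\qquad\text{on }\partial B .$$

To evaluate $\langle\zeta\ell\rangle$, consider $\xi=\ell\nabla\varphi-\ell^2\eta-\ell\psi\eta$. It satisfies $u\cdot\xi=0$ wherever $u\neq0$. So $f_1\delta\xi$ integrates to zero over every shell $r'\le|u|\le r$, and letting $r'\to r$ gives $\langle\delta\xi\rangle=0$. On $\partial B$ we have $\psi=0$ and $\eta\cdot\nabla\psi=\zeta$, so that $\delta\xi=z\cdot\nabla\varphi-\delta(\ell^2\eta)-\zeta\ell$ there. Since $\delta(\ell^2\eta)=\ell^2J+2\ell\,z\cdot\eta$, we conclude that

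$$A^2\le2\langle z\cdot\nabla\varphi\rangle-\langle\ell^2J\rangle-2\langle\ell\,z\cdot\eta\rangle. \tag{A.6}$$

*Step 3: the boundary terms.* The divergence theorem for $G\eta$ gives

$$\langle G\rangle=E[GJ+\eta\cdot\nabla G]. \tag{A.7}$$

The singularity at $u=0$ contributes nothing in the cases used below. Indeed, the field is $O(|u|^{-5})$, its divergence is $O(|u|^{-6})$, and $p\ge d>6$.

We now use Lemma 2, noting that $1/d\le\varepsilon^2$ and $\|\eta\|_2\le C\varepsilon$. Take in turn $G=z\cdot\nabla\varphi$, $G=J^2$ and $G=1/N$ in (A.7); in the last case $\eta\cdot\nabla G\le0$. This gives

$$\langle z\cdot\nabla\varphi\rangle\le C\varepsilon A,\qquad\langle J^2\rangle\le C\varepsilon^3,\qquad\langle|\eta|^2\rangle\le\langle1/N\rangle\le C\varepsilon^3 .$$

Let $b=z\cdot(y-Ey)$. By (GC), $\|b\|_8\le C$, so (A.7) gives $\langle b^k\rangle\le C\varepsilon$ for $k=2,4$. Since $\ell=b-\langle b\rangle/\langle1\rangle$, Jensen's inequality gives $\langle\ell^k\rangle\le2^k\langle b^k\rangle\le C\varepsilon$.

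By the Cauchy–Schwarz inequality, the last two terms of (A.6) are at most $C\varepsilon^2$ in absolute value. Thus $A^2\le C\varepsilon A+C\varepsilon^2$, which implies $A\le C\varepsilon$. Now apply (A.5). ■

To prove Theorem 3, use Lemma 3 with $f_1=f$, $B=B_x$, $s=\dot r$ and $t_j=m_j$. By (A.1) and (A.2), $|\dot m|\le C\sqrt{\log(e/\alpha)/d}$ at every point and in every unit direction. This is the stated Lipschitz bound. Decrease $c$ so that $C\sqrt c\le1/4$, and apply Banach's fixed point theorem. ■

### PROOF OF COROLLARY 1

Let $b=EX$. For a unit vector $z$ and $s>0$, Jensen's inequality and (GC) give

$$s\,E[z\cdot(X-b)\mid X\in B_{x^*}]\le\log(1/\alpha)+s^2/2 .$$

So the conditional mean is within $\sqrt{2\log(1/\alpha)}\le\sqrt p$ of $b$. Each conditional median differs from the corresponding mean by at most one standard deviation, which is at most one by (GC). Hence $|x^*-b|\le2\sqrt p$.

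Strong convexity and integration by parts give

$$|b-x_m|^2\le E|X-x_m|^2\le E[(X-x_m)\cdot\nabla V(X)]=p .$$

Finally, a center of symmetry is a fixpoint, and the fixpoint is unique. ■

### PROOF OF THEOREM 4

Fix $x\in D$, and put $B=B_x$, $m=g_\alpha(x)$ and $\gamma'=\gamma/\sqrt p$. Let β and μ be as in the lemmas. By (2), $(1-\gamma')\alpha\le q\beta\le\alpha$. Hence $\log(e/\beta)\le2\log(eq/\alpha)$, and the lemmas apply if $c$ is small enough.

The conditional law of $f$ on $B$ is a mixture that gives weight $q\beta/\alpha\ge1-\gamma'$ to μ. The same is true of the conditional law that defines $g^\circ(x)$, because its ball contains $B$. Therefore $m_j$ and $g_j^\circ(x)$ are quantiles of the $j$th marginal of μ whose orders are within $\gamma'$ of $1/2$. Both are central, and by Lemma 1 they differ by at most $10\gamma'$. Thus

$$|g_\alpha(x)-g^\circ(x)|\le10\gamma. \tag{A.8}$$

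Fix a unit vector $z$, let $s$ be as in Lemma 3, and put $S=\int_{\partial B}f_0\le\gamma'\alpha$. By (A.1) and $|\dot r|\le1$,

$$|\dot r-s|\;q\int_{\partial B}f_1=\Big|\int_{\partial B}(z\cdot\nu+\dot r)f_0\Big|\le2S .$$

The right side of (A.2) therefore differs by at most $4S$ from $q\int_{\partial B}\operatorname{sign}(y_j-m_j)(z\cdot\nu+s)f_1$. For the left side, Lemma 1 gives

$$\int_{B\cap\{y_j=m_j\}}f\ \ge\ q\int_{B\cap\{y_j=m_j\}}f_1\ \ge\ \frac{q\beta}5\ \ge\ \frac\alpha{10}.$$

Hence $|\dot m_j|\le|a_j|+20\gamma'$, where $a_j$ is as in Lemma 3 with $t_j=m_j$. That lemma gives $|\dot m|\le\rho$. Since $D$ is convex, $g_\alpha$ is ρ-Lipschitz on $D$. We take $C$ at least as large as in Theorem 3, so that $g^\circ$ is also ρ-Lipschitz, and then $c$ so small that $\rho\le1/2$.

Under the additional hypothesis, (A.8) shows that every $x\in D$ satisfies

$$|g_\alpha(x)-x^\circ|\le\rho|x-x^\circ|+10\gamma\le\rho R+\tfrac1{10}. \tag{A.9}$$

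So $g_\alpha$ maps $D$ into itself, and Banach's theorem gives existence, uniqueness and the rate of convergence. Taking $x=x^*$ in the first inequality of (A.9) gives $|x^*-x^\circ|\le20\gamma$. ■

### PROOF OF COROLLARY 2

Each $s_i$ is convex and 1-Lipschitz, and $s_i^2-s_1^2$ is affine. The condition $s_i\ge s_1+t$ is equivalent to $s_i^2-s_1^2\ge2ts_1+t^2$, so $D$ is closed and convex.

With $R=10\sqrt p$ we have $\rho R+1\le R$ and $\rho R+1\le Ct\sqrt{p/d}$. For large $C_2$, the separation assumption therefore gives $B(x^\circ,\rho R+1)\subset D$.

It remains to verify (2) for $x\in D$. By (GC), the mean of $|y-x|$ under $f_i$ lies in $[s_i(x)-1,\,s_i(x)]$. For large $C_1$, the ball $B(x,s_1(x)+t/2)$ thus has mass at least $q_1(1-e^{-t^2/8})\ge\alpha$. Hence $r(x)\le s_1(x)+t/2\le s_i(x)-t/2$ for $i\ge2$, and (GC) gives

$$\int_{B_x}f_i\le e^{-(t/2-1)^2/2}.$$

Let $J_i$ be the function $J$ associated with $f_i$ and $x$. By the divergence theorem, the Cauchy–Schwarz inequality and Lemma 2 on $\mathbb R^p$,

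$$\int_{\partial B_x}f_i=r(x)\int_{B_x}J_if_i\le C\,r(x)\,e^{-(t/2-1)^2/4}.$$

Corollary 1 and (GC) give $s_1(x)\le13\sqrt p$. The left side of (2) is therefore at most $C(\sqrt p+t)\,e^{-(t/2-1)^2/4}$. For large $C_1$, this is less than $\alpha/(100p^{3/2})$. ■

### PROOF OF COROLLARY 3

Open and closed balls, together with their intersections with closed half-spaces, form a class of Vapnik–Chervonenkis dimension at most $Cp$. For such a class, with probability at least $1-e^{-p}$, all empirical probabilities are within $\omega=C\sqrt{p/n}$ of the true ones [17]. We work on this event, and we may assume that $\omega\ge1/n$.

Fix $x\in D$, and let $\hat B$ be the smallest ball centered at $x$ that contains its $[\alpha n]$ neighbors. This ball contains at least $[\alpha n]$ observations, and its interior contains at most that many. Hence $|P(\hat B)-\alpha|\le2\omega$. Since $\hat B$ and $B_x$ are concentric, their symmetric difference has mass at most $2\omega$.

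Let $t$ be the $j$th entry of $\hat g_\alpha(x)$. Each of the half-spaces $\{y_j\le t\}$ and $\{y_j\ge t\}$ contains at least half of the neighbors, so each meets $B_x$ in a set of mass at least $\alpha/2-4\omega$. Thus $t$ is a quantile of $X_j$ given $X\in B_x$ whose order is within $4\omega/\alpha\le1/10$ of $1/2$.

As in the proof of Theorem 4, this conditional law gives weight at least $0.99$ to μ. Its quantiles of orders between $0.4$ and $0.6$ are therefore central, and by Lemma 1 its density there is at least $1/10$. For $n\ge Cp^2/\alpha^2$ we obtain

$$|\hat g_\alpha(x)-g_\alpha(x)|\le40\sqrt p\,\omega/\alpha\le1/2 .$$

By (A.9), $\hat g_\alpha$ maps $D$ into itself. Consequently $|\hat x_{k+1}-x^*|\le\rho|\hat x_k-x^*|+40\sqrt p\,\omega/\alpha$ for all $k$, and summing the geometric series completes the proof. ■

## REFERENCES

[1] K. Fukunaga and L. D. Hostetler, The estimation of the gradient of a density function, with applications in pattern recognition, IEEE Trans Inform Theory 21 (1975), 32–40.

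[2] D. Comaniciu and P. Meer, Mean shift: a robust approach toward feature space analysis, IEEE Trans Pattern Anal Mach Intell 24 (2002), 603–619.

[3] R. Yamasaki and T. Tanaka, Convergence analysis of mean shift, arXiv:2305.08463, 2023.

[4] E. Arias-Castro, D. Mason, and B. Pelletier, On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm, J Mach Learn Res 17 (2016).

[5] E. Arias-Castro and W. Qiao, Clustering by hill-climbing: consistency results, arXiv:2202.09023, 2022.

[6] D. Pastor, E. Dupraz, I. Hbilou, and G. Ansel, A novel theoretical analysis for clustering heteroscedastic Gaussian data without knowledge of the number of clusters, arXiv:2604.01943, 2026.

[7] X. Wang, W. Qiu, and R. Zamar, CLUES: a non-parametric clustering method based on local shrinking, Comput Stat Data Anal 52 (2007), 286–298.

[8] L. Shapira, S. Avidan, and A. Shamir, Mode-detection via median-shift, In Proceedings of the IEEE International Conference on Computer Vision, 2009.

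[9] G. Beck, T. Duong, M. Lebbah, and H. Azzag, Nearest neighbor median shift clustering for binary data, arXiv:1902.04181, 2019.

[10] D. Peña, J. Viladomat, and R. Zamar, Nearest-neighbors medians clustering, Stat Anal Data Min 5 (2012), 349–362.

[11] R. C. Reilly, Applications of the Hessian operator in a Riemannian manifold, Indiana Univ Math J 26 (1977), 459–472.

[12] A. V. Kolesnikov and E. Milman, Poincaré and Brunn–Minkowski inequalities on the boundary of weighted Riemannian manifolds, arXiv:1711.08825, 2017.

[13] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J Funct Anal 22 (1976), 366–389.

[14] S. Dasgupta and L. Schulman, A probabilistic analysis of EM for mixtures of separated, spherical Gaussians, J Mach Learn Res 8 (2007), 203–226.

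[15] S. Vempala and G. Wang, A spectral algorithm for learning mixture models, J Comput Syst Sci 68 (2004), 841–860.

[16] M. Ledoux, The Concentration of Measure Phenomenon, Providence, American Mathematical Society, 2001.

[17] L. Devroye and G. Lugosi, Combinatorial Methods in Density Estimation, New York, Springer, 2001.
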